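\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ib}{\mathbf{i}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\di}{\,\mathrm{d}}
\DeclareMathOperator{\lb}{lb}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\maj}{maj}

\title{\bf The worst-case loss in convergence rate for polynomial optimization on set products}
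\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy the sums of squares hierarchies can lose when one passes from $m$ basic compact semialgebraic sets to their Cartesian product. Fix the degree of the objective and the number of variables of each factor. If the Putinar-type bounds of order $s$ have relative error at most $\eta\le 1$ on every factor, we show that the bounds of order $s+t$ have relative error $O(\eta+m^2/t^2)$ on the product, once $t$ exceeds a constant multiple of $m$. No polynomial kernel is required on the factors, and the constants depend neither on $m$ nor on the sets. For degree at least two, the term $m^2/t^2$ is optimal, jointly in $m$ and $t$. Indeed, the hierarchy is exact on the union of two crossing segments, whereas the product of $m\ge2$ copies of this set carries a quadratic form whose Schm\"udgen-type bounds have relative error $\Omega(\min\{1,m^2/t^2\})$ at every order $t$. Thus the exponent $2$ in Magron's rate for set products, recently raised to $4$ under a constraint qualification, is the best one that can be deduced from the rates of the factors.

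\medskip\noindent
\textbf{Keywords.} polynomial optimization, Cartesian product, Moment-SOS hierarchy, degree lower bounds, polynomial kernel method, rounding
\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $\R[\x]_d$ be the space of real polynomials of degree at most $d$ in $\x=(x_1,\dots,x_n)$, and let $\Sigma[\x]$ be the cone of sums of squares. Throughout, a \textit{basic compact semialgebraic set} is a nonempty compact set
\[
\X=\{\x\in\R^n : g_1(\x)\ge0,\dots,g_l(\x)\ge0\},
\]
given together with the polynomials $g_j$. An equation counts as two opposite inequalities. For a polynomial $q$, we write $q_{\min}$ and $q_{\max}$ for its extreme values on $\X$, and $\osc(q):=q_{\max}-q_{\min}$.

A product $\X_1\times\dots\times\X_m$ has one block of variables $\x_i$ per factor, and is described by the constraints of all its factors. This paper answers the following question: if one only knows how well sums of squares approximate minima on each factor, what can be guaranteed on the product?

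\subsection{Hierarchies of lower bounds and their relative error}
Set $g_0:=1$ and $g_J:=\prod_{j\in J}g_j$ for $J\subseteq\{1,\dots,l\}$. The truncated quadratic module and preordering are
\begin{align*}
\cQ(\X)_{2t}&:=\Big\{\sum_{j}\sigma_jg_j:\ \sigma_j\in\Sigma[\x],\ \deg(\sigma_jg_j)\le2t\Big\},\\
\cT(\X)_{2t}&:=\Big\{\sum_{J}\sigma_Jg_J:\ \sigma_J\in\Sigma[\x],\ \deg(\sigma_Jg_J)\le2t\Big\}.
\end{align*}
The Putinar-type bound of order $t$, introduced in \cite{Las01}, is
\[
\lb(q,\cQ(\X))_t:=\sup\{c\in\R:\ q-c\in\cQ(\X)_{2t}\}.
\]
The Schm\"udgen-type bound $\lb(q,\cT(\X))_t$ is defined in the same way, and lies between $\lb(q,\cQ(\X))_t$ and $q_{\min}$. We measure accuracy by the \textit{relative error}
\[
E_d(\X,t):=\inf\big\{\eta\ge0:\ q_{\min}-\lb(q,\cQ(\X))_t\le\eta\osc(q)\ \text{ for all }q\in\R[\x]_d\big\},
\]
with $\inf\emptyset=+\infty$.

\subsection{Related works on upper and lower estimates}
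The polynomial kernel method gives Schm\"udgen-type rates in $O(1/t^2)$ on the sphere \cite{FF21}, on the ball and the simplex \cite{Slo22}, and on the hypercube \cite{LS23}. By multiplying kernels, Magron \cite{Mag25} obtained the same rate on products of these sets; see also the independent work \cite{TT25}. For $m$ spheres, his bound at order $mt$ is $C/t^2$, with $C$ exponential in $m$ \cite[Theorem~10]{Mag25}. His recipe for general products \cite[Theorem~11]{Mag25} requires a suitable kernel on each factor, and produces certificates in the preordering.

The dependence on $t$ has since been determined for several classes of sets. Blomenhofer et al.\ \cite{BGH26} announce, with formal proofs in Lean, that the worst-case rate is $\Theta(\log^4t/t^2)$ for Archimedean quadratic modules and $\Theta(\log^2t/t^2)$ for preorderings of compact sets. For Archimedean modules it becomes $\Theta(1/t^2)$ if the {\L}ojasiewicz exponent is $1$, and $\Theta(1/t^4)$ under the linear independence constraint qualification. Zhao and Gan \cite{ZG26} also prove the sharp general Archimedean rate, as well as the rate $\Theta(1/t^4)$ on tori. Zeiss and Berta \cite{ZB26} obtain the exponent $4$ for Hermitian biquadratic forms on two complex spheres. In particular, the exponent $2$ can be improved on all the products listed in \cite{Mag25}. The constants in the general theorems of \cite{BGH26,ZG26} depend on the whole constraint system, so these theorems do not control the dependence on the number of factors.

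Lower bounds of order $1/t^2$ go back to Stengle \cite{Ste96}, whose example is an interval with a degenerate description. The slowest instances in \cite{BGH26,ZG26} also have degenerate descriptions. These examples do not show whether taking products can itself slow down convergence.

\subsection{Contributions}
Our first result transfers any rate from the factors to the product.

\begin{theorem}
\label{th:upper}
For all $n,d\ge1$ there is a constant $C(n,d)$ with the following property. Let $\X_1,\dots,\X_m\subset\R^n$ be basic compact semialgebraic sets, and let $s\ge1$ be such that $\eta:=\max_iE_d(\X_i,s)\le1$. Then for every integer $t\ge C(n,d)\,m$,
\begin{equation}
\label{eq:upper}
E_d(\X_1\times\dots\times\X_m,\,s+t)\le C(n,d)\Big(\eta+\frac{m^2}{t^2}\Big).
\end{equation}
At fixed $d$, the constant grows polynomially with $n$.
\end{theorem}

\begin{remark}
\label{rk:upper}
Applying Theorem \ref{th:upper} to the description of each factor by all its products $g_J$ gives the same statement for Schm\"udgen-type bounds. For either hierarchy, the class of sets with relative error $O(1/t^2)$ is therefore closed under products. At fixed $m$, the gain over the general bounds of \cite{BGH26,ZG26} is the removal of the logarithms for such products. For $m$ spheres, one recovers the rate of \cite[Theorem~10]{Mag25} with a constant independent of $m$.
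\end{remark}

Fixing all blocks but one in a certificate shows that the error on a product is at least the error on each factor at the same order. Our second result is that the other term in \eqref{eq:upper} is also necessary. Consider the \textit{cross}
\[
\Z:=\{\x\in\R^2:\ x_1x_2=0,\ 1-\|\x\|^2\ge0\},
\]
and let $\mu$ be the average of the Chebyshev probability measures of its two segments.

\begin{theorem}
\label{th:lower}
The cross has the following properties.
\begin{enumerate}
\item[(i)] Every polynomial of degree at most $2k$ that is nonnegative on $\Z$ lies in $\cQ(\Z)_{2k+2}$. Hence $E_d(\Z,t)=0$ for $t\ge\lceil d/2\rceil+1$.
\item[(ii)] For each $d$ there is $C_d$ such that, for all $t\ge C_d$, there are $0\le\eta\le C_d/t^2$ and a bounded measurable kernel $K_t$ on $\Z\times\Z$ with $K_t(\cdot,\x')\in\cQ(\Z)_{2t}$ for each $\x'$, and
\[
\int_\Z K_t(\x,\x')p(\x')\di\mu(\x')=(1-\eta)p(\x)+\eta\int_\Z p\di\mu\qquad(p\in\R[\x]_d,\ \x\in\Z).
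\]
\item[(iii)] There is an absolute constant $c>0$ such that, for every $m\ge2$, some quadratic form $q$, not constant on $\Z^m$, satisfies
\[
q_{\min}-\lb(q,\cT(\Z^m))_t\ge c\,\min\Big\{1,\frac{m^2}{t^2}\Big\}\osc(q)\qquad\text{for all }t\ge1.
\]
\end{enumerate}
\end{theorem}

Together, the two theorems determine the rate on the powers of the cross.

\begin{corollary}
For each $d\ge2$ there is $C_d$ such that, for all $m\ge2$ and $t\ge C_dm$,
\[
E_d(\Z,t)=0\qquad\text{and}\qquad c\,\frac{m^2}{t^2}\le E_d(\Z^m,t)\le C_d\,\frac{m^2}{t^2}.
\]
The same estimates hold for the relative error of the Schm\"udgen-type bounds.
\end{corollary}

A guarantee of the form ``error $O(1/t^2)$ at order $mt$'' can thus be improved neither in the exponent nor in the factor $m$, even when all factors are exact. By part (ii), the existence of good kernels on the factors does not help either. That part supplies what the proof of \cite[Theorem~11]{Mag25} uses: a kernel in the cone, acting diagonally in degrees at most $d$, with eigenvalues $1$ and $1-O(1/t^2)$. The statement of that theorem also asks for diagonality in higher degrees, which we do not claim.

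\subsection{Outline of the proofs}
For Theorem \ref{th:upper}, let $0\le q\le 1$ on the product, and let $L$ be a linear functional that is nonnegative on the truncated quadratic module, with $L(1)=1$. We construct a sum of squares $\sigma$ such that the marginals $\lambda_i:p\mapsto L(\sigma p)$, defined on $\R[\x_i]_d$, satisfy
\begin{align}
\lambda_i(1)&=1,\tag{R1}\label{R1}\\
\lambda_i(p)&\ge p_{\min}-\eta\osc(p)\quad\text{for all }p\in\R[\x_i]_d,\tag{R2}\label{R2}\\
(\lambda_1\otimes\dots\otimes\lambda_m)(q)&\le L(q)+O(m^2/t^2).\tag{R3}\label{R3}
\end{align}
Properties \eqref{R1} and \eqref{R2} force the left-hand side of \eqref{R3} to be at least $-O(\eta)$, which gives the result. The weight $\sigma$ comes from a kernel on an auxiliary torus, independent of the geometry of the factors. This kernel is not a product, and it is concentrated in the supremum norm; this makes the constants independent of $m$.

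Conditioning or reweighting in order to remove correlations is an idea from \cite{BRS11,BKS17}. Inverting the kernel operator in low degree is taken from \cite{FF21,LS23}. We pass from trigonometric squares to polynomial squares by truncating power series, as in \cite{ZG26}.

For Theorem \ref{th:lower}(iii), we restrict a certificate to lines through the origin and estimate its Taylor coefficients there. The lower bounds in $1/t^4$ of \cite{BGH26,ZG26} rest on quartic obstructions at a zero. On a product of crosses an obstruction already occurs in degree two. To obtain the factor $m^2$, we encode the linear systems of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} in the choice of segments.

\section{Preliminaries: a kernel on the torus and a rounding lemma}
\label{sec:prelim}
Let $\TT=\R/2\pi\mathbb{Z}$. Integrals on $\TT^M$ are taken with respect to the Haar probability measure. For $\theta\in\TT^M$, let $|\theta_j|$ be the distance from $\theta_j$ to $0$, and $\|\theta\|_\infty:=\max_j|\theta_j|$. The degree of a trigonometric polynomial is the largest $\ell_1$-norm of its frequencies.

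\begin{lemma}
\label{lem:kernel}
For all integers $r\ge M\ge1$ there is a real trigonometric polynomial $\phi$ on $\TT^M$ of degree at most $r$, invariant under permutations and sign changes of the coordinates, such that
\[
\int\phi^2=1,\qquad\int\|\theta\|_\infty^2\,\phi(\theta)^2\di\theta\le(12M/r)^2.
\]
\end{lemma}

\begin{proof}
Let $\delta:=\pi M/r$. Let $\psi\in L^2(\TT)$ be the unit vector that is a positive multiple of $\cos(\pi\theta/(2\delta))$ on $[-\delta,\delta]$ and vanishes elsewhere. Then $\|\psi'\|_2=\pi/(2\delta)=r/(2M)$. Put $\Psi(\theta):=\prod_j\psi(\theta_j)$, and let $S$ be the Fourier multiplier with symbol $\max\{0,1-\|k\|_1/r\}$. By the Cauchy--Schwarz inequality,
\[
\|S\Psi\|_2\ge\langle S\Psi,\Psi\rangle\ge1-\frac1r\sum_{j=1}^M\sum_k|k_j|\,|\widehat\Psi(k)|^2\ge1-\frac Mr\|\psi'\|_2=\frac12.
\]
The function $\phi:=S\Psi/\|S\Psi\|_2$ has the required degree, norm and symmetries.

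Fix $j$, and let $D_j$ denote the function $1-e^{\ib\theta_j}$ as well as the operator of multiplication by it. The symbol of $S$ changes by at most $1/r$ when $k_j$ increases by one, so $\|D_jS-SD_j\|\le1/r$. Let $\Pi_0$ and $\Pi$ be the multiplications by the indicators of $\{|\theta_j|\le\delta\}$ and $\{|D_j|>2\delta\}$, and set $Y:=\Pi S\Pi_0$. Both projections commute with $D_j$, so $\|D_jY-YD_j\|\le1/r$. Moreover
\[
\|YD_j\|\le\delta\|Y\|\le\tfrac12\|D_jY\|.
\]
Hence $\|D_jY\|\le2/r$. Since $\Pi_0\Psi=\Psi$, we get $\|\Pi D_j\phi\|_2\le4/r$. Finally,
\[
\|\theta\|_\infty^2\le\frac{\pi^2}4\max_j|D_j|^2\le\frac{\pi^2}{4}\Big(4\delta^2+\sum_j|D_j|^2\,\mathbf 1_{\{|D_j|>2\delta\}}\Big).
\]
The integral of this against $\phi^2$ is at most $(\pi^4M^2+4\pi^2M)/r^2\le144M^2/r^2$.
\end{proof}

The next lemma rounds a functional to the mean of one of its reweightings. Its variables are $\ub=(u_1,\dots,u_M)$.

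\begin{lemma}
\label{lem:round}
Let $d,M\ge1$ and $r\ge12dM$ be integers. Let $\Lambda$ be a linear functional on $\R[\ub]_{5r}$ with $\Lambda(1)=1$ and
\begin{align}
|\Lambda(\ub^\alpha)|&\le10^{-5|\alpha|}&&\text{for all }|\alpha|\le5r,\label{eq:A1}\\
\Lambda\big(h^2(1\pm u_j)\big)&\ge0&&\text{for all }h\in\R[\ub]_{2r}\text{ and all }j.\label{eq:A2}
\end{align}
Let $F\in\R[\ub]_d$ satisfy $|F|\le1$ on $[-2,2]^M$. Then there is a sum of squares $\sigma$ of degree at most $4r$, with $\Lambda(\sigma)=1$, such that the point $\vb:=(\Lambda(\sigma u_j))_j$ satisfies
\[
F(\vb)\le\Lambda(F)+c_0\,d^4M^2/r^2.
\]
Here $c_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Take $\phi$ from Lemma \ref{lem:kernel}. Set $\tau:=12M/r\le1/d$ and $\phi_a(\theta):=\phi(\theta-a)$. All implied constants in this proof are absolute, and $\sin$ acts entrywise on vectors.

\medskip\noindent\textit{Step 1: polynomial weights.}
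Let $\mathcal A$ be the algebra of power series in $\ub$ with absolutely summable coefficients, normed by the $\ell_1$-norm of the coefficients. Extend $\Lambda$ to $\mathcal A$ by discarding all terms of degree above $5r$. The series $\sqrt{1-u_j^2}$ has norm $2$. The substitution
\[
e^{\pm\ib\theta_j}\mapsto\sqrt{1-u_j^2}\pm\ib u_j
\]
defines a homomorphism from real trigonometric polynomials to $\mathcal A$, which sends $\sin\theta_j$ to $u_j$. We use it to apply $\Lambda$ to trigonometric polynomials.

There are at most $2^M\binom{M+r}{M}\le8^r$ frequencies with $\|k\|_1\le r$. Thus
\[
\|\phi_a\|_{\mathcal A}\le3^r\sum_k|\widehat\phi(k)|\le 3^r8^{r/2}\le9^r.
\]
Let $h_a\in\R[\ub]_r$ be the part of $\phi_a$ of degree at most $r$. The series $h_a^2h_b^2-\phi_a^2\phi_b^2$ has norm at most $2\cdot9^{4r}$ and no term of degree at most $r$. By \eqref{eq:A1},
\begin{equation}
\label{eq:trunc}
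\big|\Lambda(h_a^2h_b^2\,g)-\Lambda(\phi_a^2\phi_b^2\,g)\big|\le2\cdot10^{-r}\le\tau^2/2\qquad\text{for }g\in\{1,u_1,\dots,u_M\}.
\end{equation}
The function $(a,b)\mapsto\Lambda(h_a^2h_b^2)$ is nonnegative by \eqref{eq:A2}. Its integral $W$ satisfies $|W-1|\le\tau^2/2$ by \eqref{eq:trunc}. From now on $(a,b)$ is a random point of $\TT^M\times\TT^M$ with density $\Lambda(h_a^2h_b^2)/W$. For bounded measurable $G$, \eqref{eq:trunc} gives
\begin{equation}
\label{eq:expect}
\EE\,G(a,b)=\Lambda\Big(\iint\phi_a^2\phi_b^2\,G(a,b)\di a\di b\Big)+O(\tau^2\sup|G|).
\end{equation}
For $G=\|a-b\|_\infty^2$ the double integral is independent of $\theta$, by translation invariance, and is at most $4\tau^2$. Therefore
\begin{equation}
\label{eq:close}
\EE\|\sin a-\sin b\|_\infty^2=O(\tau^2).
\end{equation}

\noindent\textit{Step 2: the value at $\sin b$.}
Let $\K$ be the convolution with $\phi^2$, acting on real trigonometric polynomials $f$ of degree at most $d$, with the supremum norm. For $w\in[-\pi,\pi]^M$, the function $z\mapsto f(\theta+zw)$ has exponential type at most $d\|w\|_\infty$. By Bernstein's inequality, its second derivative is at most $d^2\|w\|_\infty^2\|f\|_\infty$ in absolute value. As $\phi^2$ is even, it follows that $\|\K-\mathrm{Id}\|\le d^2\tau^2/2\le1/2$, whence $\|\K^{-1}-\mathrm{Id}\|\le d^2\tau^2$.

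Take $f(\theta)=F(\sin\theta)$ and $G(a,b)=(\K^{-1}f)(b)$. The double integral in \eqref{eq:expect} then equals $f$, and we obtain
\begin{equation}
\label{eq:valueb}
\EE\,F(\sin b)=\Lambda(F)+O(d^2\tau^2).
\end{equation}

\noindent\textit{Step 3: conditional means.}
For $\y\in[-1,1]^M$ and $w\in\R^M$, Markov's inequality on a segment centered at $\y$ bounds the directional derivatives:
\begin{equation}
\label{eq:markov}
|\partial_wF(\y)|\le d^2\|w\|_\infty,\qquad|\partial_w^2F(\y)|\le d^4\|w\|_\infty^2.
\end{equation}
Let $\y(a):=\EE[\sin b\mid a]$. By the triangle and Jensen inequalities,
\[
\EE\|\sin b-\y(a)\|_\infty^2\le4\,\EE\|\sin b-\sin a\|_\infty^2.
\]
Expand $F(\sin b)$ around $\y(a)$. The linear term has mean zero, so \eqref{eq:close}--\eqref{eq:markov} yield
\begin{equation}
\label{eq:valuey}
\EE\,F(\y(a))=\Lambda(F)+O(d^4\tau^2).
\end{equation}

\noindent\textit{Step 4: reweighted means.}
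The polynomial $\sigma_a:=h_a^2\int h_b^2\di b$ is a sum of squares of degree at most $4r$, and $a$ has density $\Lambda(\sigma_a)/W$. When $\Lambda(\sigma_a)>0$, put $v_j(a):=\Lambda(\sigma_au_j)/\Lambda(\sigma_a)$. By \eqref{eq:A2}, $\vb(a)\in[-1,1]^M$.

The symmetries of $\phi$ give $\int\phi_b^2\sin b_j\di b=\rho\sin\theta_j$, where $\rho:=\int\phi^2\cos\theta_1$ lies in $[1-\tau^2/2,1]$. Using \eqref{eq:trunc} with $g=1$ and with $g=u_j$, we find
\[
|\Lambda(\sigma_a)y_j(a)-\rho\Lambda(\phi_a^2u_j)|\le\tau^2/2,\qquad|\Lambda(\sigma_a)v_j(a)-\Lambda(\phi_a^2u_j)|\le\tau^2/2.
\]
Thus $\Lambda(\sigma_a)\|\y(a)-\rho\vb(a)\|_\infty\le\tau^2$, and so
\[
\EE\|\y(a)-\vb(a)\|_\infty\le\tau^2/W+1-\rho=O(\tau^2).
\]
With \eqref{eq:markov} and \eqref{eq:valuey}, this gives $\EE\,F(\vb(a))=\Lambda(F)+O(d^4\tau^2)$. Choose $a$ with $\Lambda(\sigma_a)>0$ for which $F(\vb(a))$ does not exceed its mean, and take $\sigma:=\sigma_a/\Lambda(\sigma_a)$.
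\end{proof}

\section{Convergence rate on arbitrary set products}
\label{sec:upper}
In this section $\X=\X_1\times\dots\times\X_m$ and $\x=(\x_1,\dots,\x_m)$. For $p\in\R[\x_i]$, the quantities $p_{\min}$ and $\osc(p)$ refer to $\X_i$. We denote by $T_d$ the Chebyshev polynomial of degree $d$.

\subsection{Products of almost feasible functionals}
For $\eta\ge0$, call a linear functional $\lambda_i$ on $\R[\x_i]_d$ \textit{$\eta$-feasible} if it satisfies \eqref{R2}. Taking $p=\pm1$ shows that it then satisfies \eqref{R1}. The product $\bigotimes_i\lambda_i$ is the functional on $\R[\x]_d$ that maps a monomial $\prod_i\x_i^{\alpha_i}$ to $\prod_i\lambda_i(\x_i^{\alpha_i})$. The following lemma explains why the errors of the factors do not accumulate.

\begin{lemma}
\label{lem:tensor}
If $\lambda_1,\dots,\lambda_m$ are $\eta$-feasible and $q\in\R[\x]_d$ satisfies $0\le q\le1$ on $\X$, then
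\[
\big|2(\textstyle\bigotimes_i\lambda_i)(q)-1\big|\le T_d(1+2\eta).
\]
\end{lemma}

\begin{proof}
Let $\mathcal M_i$ be the convex hull of the evaluations at points of $\X_i$, viewed as functionals on $\R[\x_i]_d$. The set $(1+\eta)\mathcal M_i-\eta\mathcal M_i$ is compact and convex, and the least value that its elements take at $p$ is $p_{\min}-\eta\osc(p)$. By separation, $\lambda_i=(1+\eta)\mu_i-\eta\nu_i$ for some $\mu_i,\nu_i\in\mathcal M_i$. Consider
\[
G(z):=\Big(\bigotimes_i\big((1-z)\mu_i+z\nu_i\big)\Big)(q).
\]
Each monomial of $q$ involves at most $d$ blocks, and every other block contributes the factor $1$. So $G$ is a polynomial of degree at most $d$. For $z\in[0,1]$, $G(z)$ is the integral of $q$ against a probability measure on $\X$, hence lies in $[0,1]$. The extremal growth property of $T_d$ gives $|2G(-\eta)-1|\le T_d(1+2\eta)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:upper}}
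\begin{proof}
Put $N:=\binom{n+d}{d}$, $M:=Nm$ and $r:=\lfloor t/(5d)\rfloor$. We assume $t\ge60d^2Nm$, so that $r\ge12dM$ and $r\ge t/(10d)$. It suffices to prove
\[
\lb(q,\cQ(\X))_{s+t}\ge-C(n,d)(\eta+m^2/t^2)
\]
for all $q\in\R[\x]_d$ with $0\le q\le1$ on $\X$. Indeed, for general $q$ one applies this to $(q-q_{\min})/c$ and lets $c$ decrease to $\osc(q)$.

\medskip\noindent\textit{Step 1: duality.}
By hypothesis, for all $p\in\R[\x_i]_d$ and $\varepsilon>0$,
\begin{equation}
\label{eq:hyp}
p-p_{\min}+\eta\osc(p)+\varepsilon\in\cQ(\X_i)_{2s}.
\end{equation}
Call $p\in\R[\x_i]_d$ \textit{small} if $|p|\le1/4$ on $\X_i$. Since $\eta\le1$, a small $p$ satisfies $1\pm p\in\cQ(\X_i)_{2s}$. Let $w=p_1\cdots p_k$ be a nonzero product of small polynomials, from any blocks, with $\deg w\le t$. The identities
\begin{gather*}
2(1-p^2)=(1+p)^2(1-p)+(1-p)^2(1+p),\\
1-w^2=\sum_{j=1}^k(p_1\cdots p_{j-1})^2(1-p_j^2),\qquad2(1\pm w)=(1\pm w)^2+1-w^2
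\end{gather*}
show that
\begin{equation}
\label{eq:unit}
1\pm w\in\mathcal C:=\cQ(\X)_{2(s+t)}\cap\R[\x]_t.
\end{equation}
Every monomial of degree at most $t$ is a scalar multiple of such a product. So $1$ is an interior point of the cone $\mathcal C$ in $\R[\x]_t$. If $q+\varepsilon\notin\mathcal C$, separation therefore gives a linear functional $L$ on $\R[\x]_t$, nonnegative on $\mathcal C$, with $L(1)=1$ and $L(q)\le-\varepsilon$. It remains to bound $L(q)$ from below for every such $L$.

Multiplying \eqref{eq:hyp} by a square shows that
\begin{equation}
\label{eq:local}
L(h^2p)\ge\big(p_{\min}-\eta\osc(p)\big)L(h^2)
\end{equation}
for all $p\in\R[\x_i]_d$ and $h\in\R[\x]$ with $2\deg h+d\le t$. Suppose that $p$ vanishes on $\X_i$. Applying \eqref{eq:local} to $\pm p$, and using $4h=(h+1)^2-(h-1)^2$, we get for the same $h$
\begin{equation}
\label{eq:ideal}
L(h^2p)=L(hp)=0.
\end{equation}

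\noindent\textit{Step 2: bounded coordinates on the factors.}
Let $N_i+1\le N$ be the dimension of the restriction of $\R[\x_i]_d$ to $\X_i$. Choose points $\xi_{i0},\dots,\xi_{iN_i}\in\X_i$ that maximize the absolute value of the Vandermonde determinant of this space (Fekete points). By Cramer's rule, the associated Lagrange polynomials $l_{ij}\in\R[\x_i]_d$ satisfy $|l_{ij}|\le1$ on $\X_i$. For $N_i<j\le N$, set $l_{ij}:=0$ and $\xi_{ij}:=\xi_{i0}$.

Let $B:=4\cdot10^5$, $U_i:=(l_{ij}/B)_{1\le j\le N}$ and $U:=(U_1,\dots,U_m)$. To a vector $\ub_i\in\R^N$ we associate the functional
\[
\lambda_{i,\ub_i}(p):=p(\xi_{i0})+B\sum_{j=1}^Nu_{ij}\big(p(\xi_{ij})-p(\xi_{i0})\big),\qquad p\in\R[\x_i]_d.
\]
Lagrange interpolation of $p-p(\xi_{i0})$ gives
\begin{equation}
\label{eq:interp}
p(\x_i)=\lambda_{i,U_i(\x_i)}(p)\qquad\text{for all }\x_i\in\X_i.
\end{equation}
Define $F(\ub):=(\bigotimes_i\lambda_{i,\ub_i})(q)$ for $\ub\in\R^M$. As $\lambda_{i,\ub_i}(1)=1$, this polynomial has degree at most $d$. If $\|\ub\|_\infty\le2$, then each $\lambda_{i,\ub_i}$ is $2BN$-feasible. By Lemma \ref{lem:tensor},
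\[
|F|\le A:=T_d(1+4BN)\qquad\text{on }[-2,2]^M.
\]

Let $\Lambda(g):=L(g(U))$ for $g\in\R[\ub]_{5r}$. The entries of $10^5U$ are small, so \eqref{eq:unit} gives \eqref{eq:A1}. Condition \eqref{eq:A2} holds because $1\pm U_{ij}\in\cQ(\X_i)_{2s}$ and $4rd+d\le t$.

We also have $\Lambda(F)=L(q)$. To see this, write a monomial of $q$ as a product of at most $d$ polynomials $p_i\in\R[\x_i]_d$ from distinct blocks. Replace them one at a time by $\lambda_{i,U_i}(p_i)$. By \eqref{eq:interp}, each replacement adds a term $hp$, where $\deg h\le d^2$ and $p\in\R[\x_i]_d$ vanishes on $\X_i$. By \eqref{eq:ideal}, $L$ vanishes on these terms.

\medskip\noindent\textit{Step 3: rounding.}
Apply Lemma \ref{lem:round} to $F/A$. It yields $\sigma$ and $\vb=(\vb_1,\dots,\vb_m)$ such that
\[
F(\vb)\le L(q)+c_0Ad^4M^2/r^2.
\]
This is \eqref{R3} for $\lambda_i:=\lambda_{i,\vb_i}$. Since $\lambda_{i,\ub_i}$ is affine in $\ub_i$, relations \eqref{eq:interp} and \eqref{eq:ideal} give
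\[
\lambda_i(p)=L\big(\sigma(U)\,\lambda_{i,U_i}(p)\big)=L\big(\sigma(U)\,p\big).
\]
By \eqref{eq:local}, $\lambda_i$ is $\eta$-feasible. Lemma \ref{lem:tensor} and the convexity of $T_d$ on $[1,3]$ now give
\[
F(\vb)\ge-\tfrac12\big(T_d(1+2\eta)-1\big)\ge-T_d(3)\,\eta.
\]
We conclude that
\[
L(q)\ge-T_d(3)\,\eta-100\,c_0Ad^6N^2\,\frac{m^2}{t^2}.
\]
Both $N$ and $A$ depend only on $n$ and $d$, and are polynomial in $n$ at fixed $d$.
\end{proof}

\section{Tightness on products of crosses}
\label{sec:lower}
This section contains the proof of Theorem \ref{th:lower}. Let $\eb_1,\eb_2$ be the standard basis of $\R^2$. If $p_1,p_2$ are univariate polynomials with $p_1(0)=p_2(0)$, then $p_1(x_1)+p_2(x_2)-p_1(0)$ restricts to $p_i$ on the $i$-th axis. We call this operation \textit{gluing}.

\subsection{A single cross}
Part (i) is an elementary instance, with a degree bound, of results on sums of squares on reducible curves \cite{Pla10}.

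\begin{proof}[Proof of Theorem \ref{th:lower}(i)]
Let $p\in\R[\x]_{2k}$ be nonnegative on $\Z$. By the Markov--Luk\'acs theorem, $p(z\eb_i)=a_i(z)^2+(1-z^2)b_i(z)^2$ with $\deg a_i,\deg b_i\le k$. With $A_i:=(a_i,b_i)$, this reads
\[
p(z\eb_i)=(za_i(z))^2+(1-z^2)\|A_i(z)\|^2.
\]
We have $\|A_1(0)\|^2=p(0)=\|A_2(0)\|^2$. After rotating $A_2$, we can glue $A_1$ and $A_2$ into a vector $A(\x)$ of degree at most $k$. Then
\[
p-(x_1a_1(x_1))^2-(x_2a_2(x_2))^2-(1-\|\x\|^2)\|A(\x)\|^2
\]
vanishes on both axes, so it equals $x_1x_2h$ with $\deg h\le2k$. Such an $h$ is a difference of two sums of squares of degree at most $2k$. Hence $p\in\cQ(\Z)_{2k+2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(ii)]
Here $C$ denotes absolute constants. For an integer $N\ge2$ and $\theta\in\TT$, let $\omega(\theta):=(1+N|\theta|)^{-4}$, and note that $\omega(\theta+\varphi)\ge\omega(\theta)\omega(\varphi)$. The Jackson kernel $\kappa_0(\theta):=\big(\sin(N\theta/2)/(N\sin(\theta/2))\big)^4$ satisfies
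\[
\sin^4(N\theta/2)\,\omega\le\kappa_0\le C\omega,\qquad|\kappa_0'|\le CN\omega.
\]
Let $\kappa$ be the multiple of $\kappa_0(\theta)+\kappa_0(\theta+\pi/N)+\kappa_0(\theta-\pi/N)$ with integral $1$. It is an even trigonometric polynomial of degree less than $2N$. Since $\sin^4+\cos^4\ge1/2$, we have $N\omega/C\le\kappa\le CN\omega$ and $|\kappa'|\le CN\kappa$. Consequently
\begin{equation}
\label{eq:harnack}
\int|\theta|^2\kappa(\theta)\di\theta\le \frac{C}{N^2},\qquad\frac{\kappa(\varphi-\theta)}{\kappa(\varphi)}\ge\max\big\{e^{-CN|\theta|},\,\omega(\theta)/C\big\}.
\end{equation}
For $z=\sin\theta$ and $z'=\sin\varphi$, with $|\theta|,|\varphi|\le\pi/2$, set
\[
J(z,z'):=\tfrac12\big(\kappa(\varphi-\theta)+\kappa(\pi-\varphi-\theta)\big).
\]
The right-hand side is invariant under $\theta\mapsto\pi-\theta$, so $J$ is a polynomial in $z$ of degree less than $2N$. With respect to the Chebyshev measure, $J$ defines the operator $\mathbf Jp(\sin\theta)=\int\kappa(\varphi)p(\sin(\theta+\varphi))\di\varphi$. Thus $\mathbf Jp=p+O(N^{-2})$ uniformly on $[-1,1]$, for each fixed polynomial $p$.

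For odd $l$, the polynomial $\beta(z):=(T_l(z)/(lz))^4$ satisfies $\beta(0)=1$, and $0\le\beta(z)\le\min\{1,(l|z|)^{-4}\}$ on $[-1,1]$. The ratio in \eqref{eq:harnack} is at least $1/2$ when $N|z|$ is below a suitable absolute constant, and at least $(N|z|)^{-4}/C$ otherwise. So we can choose $l\le CN$ such that $2J(z,z')\ge\beta(z)J(0,z')$ on $[-1,1]^2$. Define
\[
K(z\eb_i,z'\eb_j):=\begin{cases}2J(z,z')-\beta(z)J(0,z')&\text{if }i=j,\\ \beta(z)J(0,z')&\text{if }i\ne j,\end{cases}
\]
where we take $j=1$ if $z'=0$. This kernel is nonnegative. The two expressions agree at $z=0$, so by gluing $K$ is a polynomial of degree at most $CN$ in its first argument. Writing $p_i(z):=p(z\eb_i)$, the associated operator on $(\Z,\mu)$ satisfies
\[
\K p(z\eb_1)=\mathbf Jp_1(z)+\tfrac12\beta(z)\big(\mathbf Jp_2(0)-\mathbf Jp_1(0)\big)=p_1(z)+O(N^{-2}),
\]
and similarly on the second segment.

Let $(f_a)$ be a $\mu$-orthonormal basis of the restriction of $\R[\x]_d$ to $\Z$. The kernel $R(\x,\x'):=\sum_a(f_a-\K f_a)(\x)f_a(\x')$ is bounded in absolute value by some $\eta=O(N^{-2})$, with a constant depending on $d$. The kernel $K+R$ reproduces $\R[\x]_d$ on $\Z$. For $N$ large, $K_t:=(1-\eta)(K+R)+\eta$ is therefore nonnegative and acts as required. By part (i), $K_t(\cdot,\x')\in\cQ(\Z)_{2t}$ if $t$ is large and $N$ is the integer part of a small constant multiple of $t$.
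\end{proof}

\subsection{Products of two crosses}
In a certificate $q+\varepsilon\in\cT(\Z^m)_{2t}$, the terms containing an equality constraint vanish on $\Z^m$. What remains is an identity
\begin{equation}
\label{eq:cert}
q+\varepsilon=\sum_\ell p_\ell^2\prod_{i\in J_\ell}(1-\|\x_i\|^2)\quad\text{on }\Z^m,\qquad\deg p_\ell+|J_\ell|\le t.
\end{equation}
When the segments are parametrized by sines, the right-hand side becomes the squared norm of a vector of trigonometric polynomials. We will use the following classical estimate.

\begin{lemma}
\label{lem:taylor}
Let $P$ be a vector of real univariate trigonometric polynomials of degree at most $t$. Let $\delta>0$, and assume that $\|P(\theta)\|^2\le\delta^2+\theta^2$ for all $\theta\in\R$. Then the coefficients of the Taylor series $P(\theta)=\sum_jP_j\theta^j$ satisfy
\[
\|P_j\|\le(\delta+R)\,e^{tR}R^{-j}\qquad\text{for all }R>0.
\]
\end{lemma}

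\begin{proof}
The function $e^{\ib tz}P(z)/(z+\ib\delta)$ is holomorphic on the closed upper half-plane and tends to $0$ at infinity there. Its norm is at most $1$ on $\R$, hence on the half-plane by the maximum principle. Since $P(\bar z)=\overline{P(z)}$, we get $\|P(z)\|\le(\delta+|z|)e^{t|z|}$ for all complex $z$. Cauchy's estimate concludes the proof.
\end{proof}

Let $\epsilon_{22}:=-1$, and $\epsilon_{ij}:=1$ for the three other pairs. Consider
\begin{equation}
\label{eq:qtwo}
q(\x,\y):=\|\x\|^2+\|\y\|^2-2\sum_{i,j=1}^2\epsilon_{ij}x_iy_j.
\end{equation}
One has $q(z\eb_i,z'\eb_j)=(z-\epsilon_{ij}z')^2$, so $q_{\min}=0$ and $q_{\max}=4$ on $\Z^2$. This form comes from the familiar obstruction to positive semidefinite completion on the $4$-cycle \cite{GJSW84}, which is interpreted in terms of sums of squares on subspace arrangements in \cite{BSV17}. The next lemma quantifies the obstruction at every order.

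\begin{lemma}
\label{lem:two}
The form \eqref{eq:qtwo} satisfies $\lb(q,\cT(\Z^2))_t\le-1/(49t^2)$ for all $t\ge1$.
\end{lemma}

\begin{proof}
Let $\delta:=1/(7t)$, and suppose that \eqref{eq:cert} holds with $\varepsilon=\delta^2$. Substitute $\x=\sin\theta\,\eb_i$ and $\y=\sin\varphi\,\eb_j$ in $p_\ell$. Multiply the result by $\cos\theta$ if $1\in J_\ell$, and by $\cos\varphi$ if $2\in J_\ell$. As $\ell$ varies, this gives a vector $P^{ij}(\theta,\varphi)$ of trigonometric polynomials of degree at most $t$, with
\[
\|P^{ij}(\theta,\varphi)\|^2=\delta^2+(\sin\theta-\epsilon_{ij}\sin\varphi)^2.
\]
By construction, $a_i:=\partial_\theta P^{ij}(0,0)$ does not depend on $j$, and $b_j:=\partial_\varphi P^{ij}(0,0)$ does not depend on $i$. The vector $P^{ij}(\theta,\epsilon_{ij}\theta)$ has constant norm $\delta$, so Bernstein's inequality gives $\|a_i+\epsilon_{ij}b_j\|\le t\delta$. From
\[
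2a_1=(a_1+b_1)+(a_1+b_2)-(a_2+b_1)+(a_2-b_2)
\]
we deduce $\|a_1\|\le2t\delta$.

Now let $P(\theta):=P^{11}(\theta,0)$, so that $\|P(\theta)\|^2=\delta^2+\sin^2\theta$. Compare the coefficients of $\theta^2$ and use Lemma \ref{lem:taylor} with $R=1/t$:
\[
1=\|a_1\|^2+2\langle P_0,P_2\rangle\le4t^2\delta^2+2e\,t\delta(1+t\delta)=\frac{4+16e}{49}<1.
\]
This is a contradiction.
\end{proof}

\subsection{Extension to arbitrarily many crosses}
We use the following form of the degree lower bound for random systems of equations modulo $2$.

\begin{theorem}[Grigoriev \cite{Gri01}, Schoenebeck \cite{Sch08}]
\label{th:xor}
There are positive integers $\Delta,k_0$ and a constant $\alpha\in(0,1)$ such that, for every $k\ge k_0$, there is a system of $\Delta k$ equations
\[
\zeta_i\zeta_j\zeta_l=c_\gamma,\qquad c_\gamma\in\{\pm1\},
\]
in the unknown $\zeta\in\{\pm1\}^k$, with the following properties. Here each equation $\gamma$ involves three distinct indices $i,j,l$, and $V(\zeta)$ denotes the fraction of violated equations.
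\begin{enumerate}
\item One has $V(\zeta)\ge1/4$ for all $\zeta$.
\item There is a linear functional $\widetilde\EE$ on the functions on $\{\pm1\}^k$ with $\widetilde\EE(1)=1$, $\widetilde\EE(V)=0$, and $\widetilde\EE(p^2)\ge0$ whenever $\deg p\le\alpha k$. Its values on monomials lie in $\{-1,0,1\}$.
\end{enumerate}
\end{theorem}

The functional is set to zero on the multilinear monomials of high degree on which the original construction leaves it undefined. By the Cauchy--Schwarz inequality and Parseval's identity,
\begin{equation}
\label{eq:pseudo}
|\widetilde\EE(f)|\le2^{k/2}\max_\zeta|f(\zeta)|\qquad\text{for all }f.
\end{equation}
We will approximate a certificate by a sum of squares of low degree in $\zeta$ and then apply $\widetilde\EE$. An argument of this kind is used in \cite{LRS15} for a different purpose.

\begin{proof}[Proof of Theorem \ref{th:lower}(iii)]
If $m$ is bounded by an absolute constant, we use the form \eqref{eq:qtwo} in the first two blocks. Setting the other blocks to zero in a certificate reduces the claim to Lemma \ref{lem:two}. We may thus assume that $k:=\lfloor(m-1)/(\Delta+1)\rfloor$ exceeds any given absolute constant, and that $k\ge m/(2\Delta+2)$.

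\medskip\noindent\textit{Step 1: the quadratic form.}
Take the system from Theorem \ref{th:xor}. Assign one block $\x_i$ to each unknown and one block $\x_\gamma$ to each equation, and reserve one more block $\x_0$. Any remaining blocks are unused. For each block $a$, put
\[
y_a:=x_{a,1}+x_{a,2},\qquad w_a:=x_{a,1}-x_{a,2}.
\]
For an equation $\gamma$ with indices $i,j,l$, define
\[
H_\gamma:=\tfrac14(w_i+w_j+w_l-2w_\gamma-c_\gamma y_0)^2+\sum_{a\in\{i,j,l,\gamma\}}(y_a-y_0)^2,
\]
and let
\[
q:=\frac1{\Delta k}\sum_\gamma H_\gamma-\frac{y_0^2}{12}.
\]
On $\Z^m$ one has $|y_a|=|w_a|\le1$, so $q_{\max}\le25$. Let $\maj_\gamma(\zeta)\in\{\pm1\}$ be the majority of $\zeta_i,\zeta_j,\zeta_l$. It is the cubic polynomial given by
\begin{equation}
\label{eq:maj}
\zeta_i+\zeta_j+\zeta_l-2\maj_\gamma(\zeta)=\zeta_i\zeta_j\zeta_l.
\end{equation}

We claim that $q_{\min}=0$. Given a point of $\Z^m$, choose signs $\zeta_a$ with $w_a=\zeta_ay_a$ for all blocks. If these signs violate the equation $\gamma$, then by \eqref{eq:maj}
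\[
\zeta_i+\zeta_j+\zeta_l-2\zeta_\gamma-c_\gamma=2(\maj_\gamma(\zeta)-\zeta_\gamma-c_\gamma),
\]
which is twice an odd integer. Multiplying by $y_0/2$, we obtain
\[
|y_0|\le\tfrac12|w_i+w_j+w_l-2w_\gamma-c_\gamma y_0|+\tfrac12\sum_{a\in\{i,j,l\}}|y_a-y_0|+|y_\gamma-y_0|.
\]
By the Cauchy--Schwarz inequality, $y_0^2\le3H_\gamma$. At least a quarter of the equations are violated, so $q\ge0$. As $q(0)=0$, the claim follows.

\medskip\noindent\textit{Step 2: restriction to lines.}
Given $\zeta\in\{\pm1\}^k$, set $\zeta_\gamma:=\maj_\gamma(\zeta)$ for each equation, and $\zeta_a:=1$ for $a=0$ and for the unused blocks. Define $\x(\theta,\zeta)\in\Z^m$ by
\[
\x_a(\theta,\zeta):=\sin\theta\,\Big(\frac{1+\zeta_a}2,\frac{1-\zeta_a}2\Big).
\]
Then $y_a=\sin\theta$ and $w_a=\zeta_a\sin\theta$. By \eqref{eq:maj}, $H_\gamma$ equals $\sin^2\theta$ if $\gamma$ is violated, and $0$ otherwise. Hence
\[
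q(\x(\theta,\zeta))=\big(V(\zeta)-\tfrac1{12}\big)\sin^2\theta.
\]
In particular $q$ is not constant on $\Z^m$.

Let $A:=(2e)^{3/\alpha}$ and $\delta:=A^{-1}\min\{1,k/t\}$. Suppose that \eqref{eq:cert} holds with $\varepsilon=\delta^2/100$. Let $P(\theta,\zeta)$ be the vector with entries $p_\ell(\x(\theta,\zeta))\cos^{|J_\ell|}\theta$. For each $\zeta$, it has trigonometric degree at most $t$ in $\theta$, and
\begin{equation}
\label{eq:norm}
\|P(\theta,\zeta)\|^2=\frac{\delta^2}{100}+\big(V(\zeta)-\tfrac1{12}\big)\sin^2\theta\le\delta^2+\theta^2.
\end{equation}
Write $P(\theta,\zeta)=\sum_jP_j(\zeta)\theta^j$. Each coordinate of $\x(\theta,\zeta)$ is $\sin\theta$ times a polynomial of degree at most $3$ in $\zeta$. Only the monomials of $p_\ell$ of degree at most $j$ contribute to $P_j$. So $P_j$ has degree at most $3j$ in $\zeta$, whatever the value of $t$.

\medskip\noindent\textit{Step 3: truncation.}
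Apply Lemma \ref{lem:taylor} with $R=A\delta$. As $tR\le k$, it gives
\[
\|P_j(\zeta)\|\,\delta^j\le(1+A)\,\delta\,e^kA^{-j}.
\]
The vector $\bar P(\zeta):=\sum_{j\le\alpha k/3}P_j(\zeta)\delta^j$ has degree at most $\alpha k$, and
\[
\|P(\delta,\zeta)-\bar P(\zeta)\|\le2(1+A)\,\delta\,e^kA^{-\alpha k/3}=2(1+A)\,\delta\,2^{-k}.
\]
Since $\|P(\delta,\zeta)\|\le\sqrt2\,\delta$, the squared norms of these two vectors differ by $O(2^{-k}\delta^2)$, with an absolute constant. From \eqref{eq:pseudo}, \eqref{eq:norm} and $\sin\delta\ge\delta/2$, we obtain
\[
0\le\widetilde\EE\big(\|\bar P\|^2\big)\le\frac{\delta^2}{100}-\frac{\sin^2\delta}{12}+O(2^{-k/2}\delta^2)\le\delta^2\Big(\frac1{100}-\frac1{48}+O(2^{-k/2})\Big).
\]
This is impossible once $k$ exceeds an absolute constant. Therefore
\[
\lb(q,\cT(\Z^m))_t\le-\frac{1}{100A^2}\min\Big\{1,\frac{k^2}{t^2}\Big\}.
\]
Since $q_{\min}=0$, $\osc(q)\le25$ and $k\ge m/(2\Delta+2)$, the proof is complete.
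\end{proof}

\begin{remark}
The lower bound cannot be avoided by describing the factors differently. By Theorem \ref{th:lower}(i), every nonconstant polynomial $g$ that is nonnegative on $\Z$ lies in $\cQ(\Z)_{4\deg g}$. A Schm\"udgen-type certificate of order $t$ for any other descriptions of the $m$ crosses thus yields one of order $4t$ for ours. So Theorem \ref{th:lower}(iii) holds for all descriptions of the factors, with $c/16$ in place of $c$.
\end{remark}

\section{Concluding remarks}
For objectives of fixed degree $d\ge2$ and factors in a fixed number of variables, the worst-case cost of taking a product of $m$ sets is an additive relative error of order $m^2/t^2$. The upper bound needs only the quadratic module, while the lower bound holds against the preordering.

We have not optimized the constant $C(n,d)$. At fixed $n$, our constant grows faster than any polynomial in $d$, unlike the constant of \cite{Mag25} for two spheres. Its true order of growth is left open.

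Tightness of Theorem \ref{th:upper} is a statement about the class of all products. A fixed product that is Archimedean and satisfies the linear independence constraint qualification has the faster rate $O(1/t^4)$ \cite{BGH26}. Our example uses two or more factors whose tangent cone at some point is not convex. It would be interesting to characterize the sets on which the hierarchy is exact, but whose squares have relative error of order $1/t^2$.

\end{document}
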